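# The sample size needed to identify a sparse functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse functional linear regression the coefficient function combines a few eigenfunctions of an unknown covariance operator, and one wants to know which. We determine, up to constant factors, how many observations this takes. Suppose that the principal component scores have kurtosis bounded by a constant larger than 3, the trace is bounded, and the eigenvalue spacings are at least of order $j^{-a-1}$. Suppose also that at most $s$ coefficients are nonzero, all of order $\delta$ and all among the first $k$. For large $k$ and error variance at most $\sigma^2$, the minimax sample size for identification with error probability $\eta\le 1/4$ is of order

$$k^{2a}(\log k)^2\log(s/\eta)+\sigma^2\delta^{-2}k^a\log(k/\eta).$$

The first term is necessary even if there is no noise and the coefficient function is known. It comes from rare curves whose absence from the sample changes the ranks of the eigenfunctions. For Gaussian data, $k^{2a}\log(k/\eta)$ suffices in its place. A voting procedure attains the optimal order, whereas the usual penalized selectors need at least a constant times $sk^{2a}$ observations in the worst case. We also find, under the same moment condition, exactly how fast the index of a consistently estimable eigenfunction can grow in polynomial and geometric eigenvalue classes.

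*Keywords:* Functional principal component analysis; Karhunen–Loève expansion; Minimax lower bound; Relative rank; Selection consistency.

## 1. Introduction

This paper concerns the model $E(Y|X)=\alpha+\int\beta X$ when $\beta=\sum_{j\in J}\beta_j\psi_j$ for an unknown finite set $J$. Here $\psi_1,\psi_2,\ldots$ are the eigenfunctions of the covariance operator of $X$, with eigenvalues $\pi_1>\pi_2>\cdots$. Lee and Park [7] showed that weighted $L_1$ penalization of the first $k$ empirical components identifies $J$. They assumed bounded kurtosis of the scores, spacings $\pi_j-\pi_{j+1}\gtrsim j^{-a-1}$, and $k^{2a+2}=o(n)$. For growing $J$ their conditions also include decay of the coefficients and $k^{a+1}=o(n\delta^2)$, where $\delta$ is the smallest nonzero $|\beta_j|$. We ask how far such restrictions can be relaxed by any method.

The problem differs from ordinary variable selection because an index is a rank. To learn that $\beta$ is the $j$th eigenfunction, one must count the eigenvalues above it. We construct laws under which a single rare type of curve changes this count, although that curve is orthogonal to $\beta$. The construction gives a lower bound for every selector, and we match it up to constants when the nonzero coefficients are of comparable size.

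To illustrate, consider the moment and spacing conditions of [7] with no noise, and allow up to $k$ nonzero coefficients of comparable size. The optimal sample size is then of order $k^{2a}(\log k)^3$, while for Gaussian $X$ it is of order $k^{2a}\log k$. The adaptive lasso and the one-step SCAD and MCP need at least a constant times $k^{2a+1}$ observations, however their penalties are tuned.

The moment and spacing conditions go back to Hall and Horowitz [4]. The closest work to ours is that of Jirak and Wahl [5], who showed that a quantity called the relative rank governs the behavior of *empirical* eigenvalues and eigenfunctions. They used rank-one perturbations to show that their conditions are sharp for those estimators. This leaves open whether another estimator does better. Wahl [9] proved minimax lower bounds for Gaussian data with known eigenvalues. For the $k$th eigenprojection these are of order $\min(1,k^2/n)$ under polynomial decay and $1/n$ under geometric decay. He noted that such bounds need not yield the relative rank conditions, and asked for lower bounds locating the point where estimation becomes impossible. We answer this for fourth-moment classes with unknown eigenvalues, where the relative rank condition, including its logarithm, turns out to bind every estimator. Recent minimax results for discretely observed curves are in [1,11].

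Section 2 describes the model and a voting selector. Section 3 contains the lower bounds and the main result, Theorem 2. Section 4 gives concluding remarks, and the proofs are in the Appendix.

## 2. Methodology and theory

### 2.1. The model and the conditions

We observe $n$ independent copies of $(X,Y)$, where $X$ takes values in $L_2[0,1]$ and

$$Y=\alpha+\langle\beta,X\rangle+\varepsilon .$$

The error $\varepsilon$ is independent of $X$, with mean zero and variance at most $\sigma^2$. The covariance operator of $X$ is $K=\sum_j\pi_j\psi_j\otimes\psi_j$, where $\pi_1>\pi_2>\cdots>0$ and the $\psi_j$ form an orthonormal basis. Put $\zeta_j=\langle X-EX,\psi_j\rangle$, $\beta_j=\langle\beta,\psi_j\rangle$ and $J=\{j:\beta_j\ne0\}$.

Fix $a>1$, $1\le b\le a$, $\kappa>3$ and $A\ge 2^{a+3}+a/(a-1)$. We consider the following conditions.

**(H1)** $E\zeta_j^4\le\kappa\pi_j^2$ for all $j$.

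**(H2)** $\pi_j-\pi_{j+1}\ge A^{-1}j^{-a-1}$ and $\sum_{l\ge j}\pi_l\le Aj^{1-b}$ for all $j$.

**(H3)** $J\subset\{1,\ldots,k\}$, $|J|\le s$, and $\delta\le|\beta_j|\le A\delta$ for $j\in J$.

Write

$$\gamma=a+1-b .$$

For $b=1$ the second part of (H2) only bounds the trace. Then (H1) and (H2) are uniform versions of the score and spacing conditions in (D1) and (D2) of [7], and $\gamma=a$. For $b=a$ we have $\pi_j\asymp j^{-a}$ and $\gamma=1$. Unless stated otherwise, the positive constants $c$, $C$ and $k_0$ depend only on $(a,b,\kappa,A)$ and may change from line to line.

### 2.2. Penalized least squares with a vote

For a sample of size $N$, let $\hat K=N^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$ have ordered eigenpairs $(\hat\pi_j,\hat\psi_j)$. The least squares coefficients are

$$\hat\beta_j^0=(N\hat\pi_j)^{-1}\sum_{i=1}^N(Y_i-\bar Y)\langle X_i-\bar X,\hat\psi_j\rangle ,$$

with $\hat\beta_j^0=0$ if $\hat\pi_j=0$. The estimator (3.2) of [7], with penalty weights $\hat w_j$, selects

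$$\hat J=\{j\le k:\ 2\hat\pi_j|\hat\beta_j^0|>\hat w_j\}. \tag{2.1}$$

The weights $\hat w_j=\delta\hat\pi_j$ give the *threshold selector* $\{j\le k:|\hat\beta^0_j|>\delta/2\}$.

The *voting selector* applies the threshold selector to $m$ disjoint blocks of size $N$, and keeps the indices chosen by more than half of them. Each block computes its own eigenfunctions. Voting is the device behind median-of-means estimation (see [2]), and it was applied to variable selection in [10].

Let $g_j=\min_{l\ne j}|\pi_l-\pi_j|$, and define

$$r_j=\frac{\pi_j}{g_j}+\sum_{l\ne j}\frac{\pi_l}{|\pi_l-\pi_j|},\qquad h_j=\sum_{l\ne j}\frac{|\beta_l|\sqrt{\pi_j\pi_l}}{|\pi_l-\pi_j|}.$$

The first quantity is the relative rank of [5]. The second measures how much the other coefficients can leak into $\hat\beta_j^0$. Let $r$ and $h$ be their maxima over $j\le k$.

**Theorem 1.** *Assume (H1), $J\subset\{1,\ldots,k\}$ and $|\beta_j|\ge\delta$ for $j\in J$. Put*

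$$B=\kappa(r+h/\delta)^2+\sigma^2/(\delta^2\pi_k).$$

*There is an absolute constant $C_0$ such that (i) the threshold selector satisfies $P(\hat J\ne J)\le C_0kB/N$; (ii) if $N\ge16C_0B$, the voting selector satisfies $P(\hat J\ne J)\le k2^{-m}$.*

In the setting of [7] this gives the following. The assumption on $\beta$ is the first half of their condition (D5).

**Corollary 1.** *Assume (H1) and (H2) with $b=1$, and let $\sigma$ be fixed. Suppose that $k\to\infty$, $J\subset\{1,\ldots,k\}$, $|\beta_j|\ge\delta$ on $J$, and $\sum_{j\in J}j^{a+1}\pi_j^{3/2}|\beta_j|=O(1)$. If*

$$k^{2a}(\log k)^3=o(n),\qquad k^a\log k=o(n\delta^2), \tag{2.2}$$

*then the voting selector with $m=\lceil2\log_2k\rceil$ and $N=\lfloor n/m\rfloor$ satisfies $P(\hat J=J)\to1$.*

The conditions (2.2) replace $k^{2a+2}=o(n)$ and $k^{a+1}=o(n\delta^2)$. Refitting the selected components on the whole sample reproduces the oracle estimator of [7] with probability tending to one.

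## 3. Limits of identification

### 3.1. When only fourth moments are bounded

Let $\mathcal P$ be the class of laws satisfying (H1)–(H3). Let $n^*$ be the least $n$ for which some selector has $\sup_{P\in\mathcal P}P(\hat J\ne J)\le\eta$. The selector may use all the parameters of the class.

**Theorem 2.** *For $k\ge k_0$, $1\le s\le k$, $\delta>0$, $\sigma\ge0$ and $0<\eta\le1/4$,*

$$c\le\frac{n^*}{k^{2\gamma}(\log k)^2\log(s/\eta)+\sigma^2\delta^{-2}k^a\log(k/\eta)}\le C. \tag{3.1}$$

*The lower bound $ck^{2\gamma}(\log k)^2\log(s/\eta)$ holds on a subclass in which $\varepsilon=0$ and $\beta$ is one fixed, known function.*

The second term in (3.1) is the usual price of variable selection. The first is the price of ranking the eigenfunctions, and it arises as follows.

Take the $M$ eigenfunctions immediately above $\psi_j$, and a number $\lambda\in(\pi_{j+1},\pi_j)$. Put

$$R=\sum_{l=j-M}^{j-1}\frac{\pi_l}{\pi_l-\lambda},\qquad w=R^{-1/2}\sum_{l=j-M}^{j-1}\sqrt{\pi_l}\,\psi_l .$$

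Subtracting $w\otimes w$ from $K$ moves one eigenvalue down to $\lambda$, so $\psi_j$ becomes the $(j-1)$th eigenfunction. Yet $w\otimes w$ accounts for at most a fraction $1/R$ of the variance of each score. Condition (H1) therefore allows it to be carried by curves of probability about $R^{-2}$. With $j\asymp k$ and $M\asymp\sqrt k$, the sum $R$ can be of order $k^\gamma\log k$. Repeating the construction in many disjoint parts of the spectrum produces the factor $\log(s/\eta)$, because every rare type of curve has to be seen.

The voting selector attains (3.1) when $s>\sqrt k$. For smaller $s$ we use a variant, given in Section A.3, that estimates the eigenfunctions and the coefficient function on separate blocks.

### 3.2. When the data are Gaussian

The bound (3.1) cannot be obtained from Gaussian submodels.

**Theorem 3.** *Let the parameters be as in Theorem 2, and restrict $\mathcal P$ to laws with Gaussian $X$ and $\varepsilon$. The threshold selector on the whole sample has error probability at most $\eta$ if*

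$$n\ge C(k^{2\gamma}+\sigma^2\delta^{-2}k^a)\log(k/\eta).$$

*Every selector with error probability at most $\eta$ on this subclass needs*

$$n\ge c\{k^{2\gamma}\log(s/\eta)+\sigma^2\delta^{-2}k^a\log(k/\eta)\}.$$

The two bounds have the same order when $s$ is at least a fixed positive power of $k$. In that case, passing from Gaussian data to (H1) multiplies the ranking term by a factor of exact order $(\log k)^2$.

### 3.3. When the penalty is applied to the whole sample

Call a selector *monotone* if the following holds for all $j,l\le k$, with all quantities computed from the whole sample:

$$j\in\hat J,\quad|\hat\beta_l^0|\ge|\hat\beta_j^0|,\quad\hat\pi_l|\hat\beta_l^0|\ge\hat\pi_j|\hat\beta_j^0|\quad\Longrightarrow\quad l\in\hat J .$$

The threshold selector is monotone. So is (2.1) whenever $\hat w_j=\phi(|\hat\beta_j^0|)$ for a nonincreasing, possibly data-dependent, function $\phi$. This covers the lasso, the adaptive lasso and the one-step SCAD and MCP of [7] with cut-off $k$, under any choice of regularization parameter.

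**Theorem 4.** *For $k\ge k_0$, $1\le s\le k$, $\delta>0$, $\sigma\ge0$ and every $n$, each monotone selector satisfies*

$$\sup_{P\in\mathcal P}P(\hat J\ne J)\ge c\min(1,sk^{2\gamma}/n).$$

For $s\asymp k$, uniform consistency of these selectors thus requires $k^{2\gamma+1}=o(n)$. When $\sigma=0$, Theorem 1(i) and (A.5) below show that $k^{2\gamma+1}(\log k)^2=o(n)$ suffices for the threshold selector. So the exponent $2\gamma+1$ is exact for monotone selectors in this case, and voting lowers it to $2\gamma$.

### 3.4. Estimation of a single eigenfunction

An estimator $\tilde\psi$ based on $X_1,\ldots,X_n$ is *uniformly consistent* over a class if $\min_\pm\|\tilde\psi\pm\psi_k\|\to0$ in probability, uniformly over the class.

**Theorem 5.** *Let $k=k_n\to\infty$.*

*(i) Over the laws satisfying (H1) and (H2), a uniformly consistent estimator of $\psi_k$ exists if and only if $k^\gamma\log k=o(\sqrt n)$.*

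*(ii) Fix $0<\rho<1$. Over the laws satisfying (H1) and $\pi_{j+1}\le\rho\pi_j$ for all $j$, one exists if and only if $k=o(\sqrt n)$.*

Sufficiency is essentially contained in [5], and the new part is necessity. For Gaussian $X$ with geometrically decaying eigenvalues, the empirical eigenfunction is already consistent when $k=o(n)$; see [8]. In case (ii) the loss relative to Gaussian data is therefore polynomial.

## 4. Concluding remarks

Under (H1)–(H3), the sample size for identifying $J$ is the sum of a ranking term and a noise term, and Theorem 2 determines both up to constants.

The ranking term is shown to be necessary for this class, which does not impose the decay condition (D5) of [7]. Our examples satisfy (D5) uniformly in $k$ only when $\delta$ is so small that, for fixed $\sigma>0$, the noise term dominates. We therefore do not claim that the first condition in (2.2) is necessary once (D5) is added.

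The competing laws in the ranking bound of Theorem 2 have different eigenvalues, and their standardized moments above the fourth are not uniformly bounded. We have not determined the optimal sample size when the eigenvalues are known or when a higher moment is bounded.

## Appendix

### A.1. Preliminary lemmas

Write $\Delta=\hat K-K$ and $\Delta_{il}=\langle\Delta\psi_i,\psi_l\rangle$. For a fixed $j$ and $0<g\le g_j$, put $t_j=g$ and $t_l=|\pi_l-\pi_j|$ for $l\ne j$. Define

$$T=\sum_lt_l\psi_l\otimes\psi_l,\qquad\theta=\|T^{-1/2}\Delta T^{-1/2}\|,\qquad\chi_l=\|T^{-1/2}\Delta\psi_l\|.$$

Let $v$ be the component of $\hat\psi_j$ orthogonal to $\psi_j$, and let $v_l=\langle v,\psi_l\rangle$. The first lemma is a version of Lemmas 2 and 5 in [8]. It holds for any nonnegative trace-class operator $\hat K$.

**Lemma 1.** *If $\theta\le1/8$, then $|\hat\pi_j-\pi_j|\le\theta g$, $\|T^{1/2}v\|\le2\chi_j\le2\theta\sqrt g$, $\|v\|\le2\theta$, and*

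$$t_l|v_l|\le2|\Delta_{lj}|+4\chi_l\chi_j,\qquad l\ne j .$$

**Proof.** We have $K-\theta T\le\hat K\le K+\theta T$. The left side is at least $\pi_j-\theta g$ on the span of $\psi_1,\ldots,\psi_j$. The right side is at most $\pi_j+\theta g$ on the closed span of $\psi_j,\psi_{j+1},\ldots$. The min–max principle gives the first claim.

For $l\ne j$ we have $(\hat\pi_j-\pi_l)v_l=\langle\Delta\hat\psi_j,\psi_l\rangle$ and $|\hat\pi_j-\pi_l|\ge7t_l/8$. Hence

$$\tfrac78\|T^{1/2}v\|\le\chi_j+\theta\|T^{1/2}v\|,\qquad\tfrac78t_l|v_l|\le|\Delta_{lj}|+\chi_l\|T^{1/2}v\|.$$

The remaining claims follow, since $\chi_j\le\theta\sqrt g$ and $T\ge gI$. □

**Lemma 2.** *Under (H2), $j^{-a}/(aA)\le\pi_j\le2^bAj^{-b}$ and $r_j\le Cj^\gamma\log(2j)$.*

**Proof.** Summing the spacings gives the lower bound on $\pi_j$. The upper bound follows from $(j/2)\pi_j\le\sum_{l\ge\lceil j/2\rceil}\pi_l\le A(j/2)^{1-b}$. Thus $\pi_j/g_j\le Cj^\gamma$.

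For $l\le2j$ with $l\ne j$, we have $t_l\ge A^{-1}(2j)^{-a-1}|l-j|$. Therefore $\pi_l/t_l\le1+\pi_j/t_l\le1+Cj^\gamma/|l-j|$. For $l>2j$ we have $t_l\ge cj^{-a}$, so these terms sum to at most $Cj^aj^{1-b}$. Adding the bounds and using $\gamma\ge1$ completes the proof. □

Call $\hat\psi_j$ *accurate* if

$$|\langle\beta,\hat\psi_j\rangle|\ge3\delta/4\ \text{ when }j\in J,\qquad|\langle\beta,\hat\psi_j\rangle|\le\delta/4\ \text{ when }j\notin J .$$

If $\theta\le1/8$, then $|\langle\hat\psi_j,\psi_j\rangle|\ge15/16$. So, provided $|\beta_l|\ge\delta$ on $J$,

$$\theta\le1/8\ \text{ and }\ |\langle\beta,v\rangle|\le\delta/8\quad\Longrightarrow\quad\hat\psi_j\text{ is accurate}. \tag{A.1}$$

### A.2. Proofs of Theorem 1 and Corollary 1

Put $\nu^2=4\kappa/N$. The entry $\Delta_{il}$ is a centered average of copies of $\zeta_i\zeta_l$, minus the product of the sample means $\bar\zeta_i\bar\zeta_l$. By (H1), $E\zeta_i^2\zeta_l^2\le\kappa\pi_i\pi_l$ and $E\bar\zeta_l^4\le\kappa\pi_l^2/N^2$. It follows that

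$$E\Delta_{il}^2\le\nu^2\pi_i\pi_l . \tag{A.2}$$

Fix $j\le k$ and take $g=g_j$. Bounding the operator norm by the Hilbert–Schmidt norm gives $E\theta^2\le\nu^2r_j^2$. Likewise $E\chi_l^2\le\nu^2r_j\pi_l$. On $\{\theta\le1/8\}$, Lemma 1 gives $|\langle\beta,v\rangle|\le2Z_1+4Z_2$, where

$$Z_1=\sum_{l\ne j}|\beta_l||\Delta_{lj}|/t_l,\qquad Z_2=\sum_{l\ne j}|\beta_l|\chi_l\chi_j/t_l .$$

Minkowski's inequality gives $EZ_1^2\le\nu^2h^2$, and the Cauchy–Schwarz inequality gives $EZ_2\le\nu^2rh$. By (A.1) and Markov's inequality,

$$P(\theta>1/8\text{ or }\hat\psi_j\text{ is not accurate})\le C'\nu^2(r+h/\delta)^2 \tag{A.3}$$

for an absolute constant $C'$.

When $\hat\pi_j>0$,

$$\hat\beta_j^0-\langle\beta,\hat\psi_j\rangle=(N\hat\pi_j)^{-1}\sum_i\varepsilon_i\langle X_i-\bar X,\hat\psi_j\rangle . \tag{A.4}$$

Given the curves, these variables are centered and uncorrelated in $j$, with variances at most $\sigma^2/(N\hat\pi_j)$. On $\{\theta\le1/8\}$ we have $\hat\pi_j\ge\pi_k/2$. The index $j$ is classified correctly if $\hat\psi_j$ is accurate and (A.4) is less than $\delta/4$ in absolute value. By (A.3) and Chebyshev's inequality, it is misclassified with probability at most $C_0B/N$. A union bound proves (i).

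Among $m$ independent events, each of probability at most $\omega$, at least half occur with probability at most $2^m\omega^{m/2}$. For $\omega=1/16$ this equals $2^{-m}$, which proves (ii). □

For the corollary, use $\pi_j\le\pi_l+t_l$, $t_l\ge g_l\ge A^{-1}l^{-a-1}$ and $\pi_l\ge g_l$ to obtain

$$\sqrt{\pi_j}\,h_j\le\sum_l|\beta_l|\sqrt{\pi_l}\,(1+\pi_l/g_l)\le2A\sum_l|\beta_l|\pi_l^{3/2}l^{a+1}=O(1).$$

Lemma 2 now gives $B=O\{k^{2a}(\log k)^2+\delta^{-2}k^a\}$. Under (2.2), Theorem 1(ii) applies for large $n$ and bounds the error probability by $1/k$. □

### A.3. Proof of Theorem 2: the upper bound

Since $\sqrt{\pi_j\pi_l}\le\pi_l+t_l$, condition (H3) gives $h\le A\delta(r+k)$. By Lemma 2,

$$r+h/\delta\le Ck^\gamma\log k . \tag{A.5}$$

If $s>\sqrt k$, then $\log(k/\eta)\le2\log(s/\eta)$, and Theorem 1(ii) with $m=\lceil\log_2(k/\eta)\rceil$ gives the result. Suppose now that $s\le\sqrt k$. We use two independent collections of blocks.

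*Step 1: eigenfunctions.* Take $m_1\ge2$ blocks of size $N_1=\lceil Ck^{2\gamma}(\log k)^2\rceil$. Let $\omega_j$ be the probability that $\hat\psi_j$ from one such block is not accurate. By (A.3) and (A.5), $\omega_j\le1/16$ for all $j\le k$.

By Bessel's inequality, at most $16\|\beta\|^2/\delta^2\le16A^2s$ indices can satisfy $|\langle\beta,\hat\psi_j\rangle|>\delta/4$. Hence $\sum_{j\le k}\omega_j\le17A^2s$. The probability that, for some $j\le k$, at least half of the blocks are inaccurate is therefore at most

$$\sum_{j\le k}2^{m_1}\omega_j^{m_1/2}\le16\cdot2^{-m_1}\sum_{j\le k}\omega_j\le Cs2^{-m_1}.$$

*Step 2: linear functionals of $\beta$.* Put $\tau=k^{-a}/(2aA)$, so that $\tau\le\pi_k/2$. On a block of size $N_2$, define

$$\tilde\beta=\sum_{l:\hat\pi_l\ge\tau}\hat\beta_l^0\hat\psi_l .$$

Let $Q$ be the spectral projection of $\hat K$ for $[0,\tau)$. By (A.4), $\tilde\beta-\beta=-Q\beta+\xi$, where $E\langle\xi,u\rangle^2\le\sigma^2/(N_2\tau)$ for every fixed unit vector $u$.

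Put $V=K+\tau I$ and $\nu^2=4\kappa/N_2$, and note that

$$\ell:=\sum_l\frac{\pi_l}{\pi_l+\tau}\le k+Ak^{1-b}/\tau\le Ck^\gamma .$$

By (A.2), the event $\Omega=\{\|V^{-1/2}\Delta V^{-1/2}\|\le1/2\}$ fails with probability at most $4\nu^2\ell^2$. On $\Omega$ we have $V\le2(\hat K+\tau I)$, and so $\|QV^{1/2}\|^2\le4\tau$. For $l\le k$, the identity $(\hat K-\pi_l)\psi_l=\Delta\psi_l$ then gives

$$\|Q\psi_l\|\le2\pi_l^{-1}\|Q\Delta\psi_l\|\le4\sqrt\tau\,\pi_l^{-1}\|V^{-1/2}\Delta\psi_l\| .$$

The last norm has expectation at most $\nu\sqrt{\ell\pi_l}$. Hence $E(\|Q\beta\|1_\Omega)\le4As\delta\nu\sqrt\ell$. Since $s^2\ell\le Ck^{2\gamma}$, the choice $N_2=\lceil C(k^{2\gamma}+\sigma^2\delta^{-2}k^a)\rceil$ ensures that

$$P(|\langle\tilde\beta-\beta,u\rangle|\ge\delta/4)\le1/16$$

for each fixed unit vector $u$.

*Step 3: the vote.* Take an odd number $m_2$ of blocks as in Step 2. For each of the $km_1$ functions $\hat\psi_j$ from Step 1, compute the median of $\langle\tilde\beta,\hat\psi_j\rangle$ over these blocks. Select $j$ if more than half of its $m_1$ medians exceed $\delta/2$ in absolute value.

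Given Step 1, each median differs from $\langle\beta,\hat\psi_j\rangle$ by less than $\delta/4$, except with probability at most $2^{-m_2}$. Thus

$$P(\hat J\ne J)\le Cs2^{-m_1}+km_12^{-m_2}.$$

This is at most $\eta$ for suitable $m_1\le C\log(s/\eta)$ and $m_2\le C\log(k/\eta)$. The total sample size $m_1N_1+m_2N_2$ has the order stated in (3.1), because $\log(k/\eta)\le2\log k\,\log(1/\eta)$. □

### A.4. Proof of Theorem 2: the lower bound

The construction uses the secular equation for a rank-one modification of a matrix; see Golub [3]. We need the modification to change a rank while keeping all the eigenvalues apart.

**Lemma 3.** *Let $q>1$ and $M\ge2$. Let $\Lambda=\sum_{l=1}^{M+2}\lambda_lu_l\otimes u_l$, where the $u_l$ are orthonormal and $\lambda_{l+1}=\lambda_l/q>0$. Put*

$$R=\sum_{i=1}^M(1-q^{-i-1/2})^{-1},\qquad w=R^{-1/2}\sum_{l=1}^M\sqrt{\lambda_l}\,u_l .$$

*On the span of the $u_l$, the eigenvalues of $\Lambda-w\otimes w$ lie in $[\lambda_{M+2},\lambda_1]$ and have consecutive ratios at least $q^{1/2}$. The eigenvector of the $M$th largest is $u_{M+1}$. Moreover,*

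$$R\ge\max\{M,\ 2\log M/(3\log q)\}.$$

**Proof.** Let $F(x)=\sum_{l\le M}\lambda_l/(\lambda_l-x)$. On the span of $u_1,\ldots,u_M$, the characteristic polynomial is $\{1-F(x)/R\}\prod_{l\le M}(\lambda_l-x)$.

For each $l<M$, the function $F$ increases from $-\infty$ to $\infty$ on $(\lambda_{l+1},\lambda_l)$. So $F=R$ has one root $x_l$ there. By the definition of $R$, the remaining root is $\lambda_*=q^{-1/2}\lambda_{M+1}$. The vectors $u_{M+1}$ and $u_{M+2}$ are unaffected by the modification. The eigenvalues are therefore

$$x_1>\cdots>x_{M-1}>\lambda_{M+1}>\lambda_*>\lambda_{M+2}.$$

The last three ratios are at least $q^{1/2}$. For $2\le l\le M-1$, telescoping gives

$$F(qx_l)-F(x_l)=\frac{\lambda_{M+1}}{\lambda_{M+1}-x_l}-\frac{\lambda_1}{\lambda_1-x_l}<0 .$$

Both $qx_l$ and $x_{l-1}$ lie in $(\lambda_l,\lambda_{l-1})$, where $F$ increases. Hence $x_{l-1}>qx_l$.

The bounds on $R$ follow from $1-q^{-y}\le\min(1,y\log q)$ and $i+1/2\le3i/2$. □

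*The reference spectrum.* Let $(e_j)$ be the cosine basis, $k_1=\lceil k/2\rceil$ and $q=\exp(k^{-\gamma})$. Put $D=\sum_jd_je_j\otimes e_j$, where

$$d_j=\begin{cases}k^{-b}q^{k-k_1}+j^{-a},&j<k_1,\\ k^{-b}q^{k-j},&k_1\le j\le k,\\ j^{-a},&j>k.\end{cases}$$

Call a spectrum *admissible* if it arises from $(d_j)$ in two steps. First replace $d_{k_1},\ldots,d_k$ by numbers in $[d_k,d_{k_1}]$ with consecutive ratios at least $q^{1/2}$. Then divide the whole sequence by some $z\in[1,2]$.

Every admissible spectrum satisfies (H2). Indeed, before the division, the spacings for $k_1\le j<k$ are at least

$$k^{-b}(q^{1/2}-1)\ge k^{-a-1}/2\ge2^{-a-2}j^{-a-1}.$$

All other spacings are at least $j^{-a}-(j+1)^{-a}\ge2^{-a-1}j^{-a-1}$. Since $d_{k_1}\le2k^{-b}$, the tail sum from $j$ is at most

$$\frac a{a-1}j^{1-a}+2k^{1-b}1_{\{j\le k\}}\le Aj^{1-b}.$$

*The ranking term.* Let $M=\lfloor\sqrt k\rfloor$ and $S=\min(s,\lfloor\sqrt k/4\rfloor)$. In $\{k_1,\ldots,k\}$ choose $S$ disjoint groups of $M+2$ consecutive indices, the last ending at $k$. Apply Lemma 3 in each group to obtain vectors $w_1,\ldots,w_S$. They share the same value $R\ge ck^\gamma\log k$. Put

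$$K_*=D-\sum_{i=1}^Sw_i\otimes w_i,\qquad p=\frac2{(\kappa-3)R^2}.$$

The operator $K_*$ is positive by Lemma 3. Let $U_i$ be the uniform law on the two curves $\pm p^{-1/2}w_i$. For $I\subset\{1,\ldots,S\}$, let $X$ have the law

$$z^{-1}\Big\{\mathcal N(0,K_*)+p\sum_{i\in I}U_i\Big\},\qquad z=1+p|I| . \tag{A.6}$$

Its covariance is $K_I/z$, where $K_I=D-\sum_{i\notin I}w_i\otimes w_i$. Since $Sp\to0$ as $k\to\infty$, Lemma 3 shows that its spectrum is admissible for $k\ge k_0$.

To check (H1), let $\psi$ be a unit eigenvector of $K_I$ with eigenvalue $\pi$. There are two possibilities.

- The vector $\psi$ is, up to sign, a basis vector in a group $i\in I$. Then $\langle w_i,\psi\rangle^2\le\pi/R$, and $\psi$ is orthogonal to the other $w_{i'}$.
- The vector $\psi$ is orthogonal to every $w_i$ with $i\in I$.

In both cases $\langle K_*\psi,\psi\rangle\le\pi$. So, for $k\ge k_0$,

$$\frac{E\langle X,\psi\rangle^4}{(\pi/z)^2}\le z\Big(3+\frac1{pR^2}\Big)=\frac{z(\kappa+3)}2\le\kappa .$$

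Let $\beta$ be $\delta$ times the sum of the $(M+1)$th basis vectors of the $S$ groups, and let $Y=\langle\beta,X\rangle$. This function does not depend on $I$. By Lemma 3, its component in group $i$ has rank $M+1$ within the group if $i\in I$, and rank $M$ otherwise. Thus (H3) holds, and different sets $I$ give different sets $J$.

Let $P_0$ be the law of $(X,Y)$ for $I=\{1,\ldots,S\}$. Let $P_i$ be the law when $i$ alone is omitted, and let $J_i$ be its index set. By (A.6), $P_0\ge(1-p)P_i$ as measures. If a selector has error probability at most $\eta\le1/4$ under all these laws, then

$$\eta\ge\sum_{i=1}^SP_0^n(\hat J=J_i)\ge(1-p)^n\sum_{i=1}^SP_i^n(\hat J=J_i)\ge\tfrac34S(1-p)^n .$$

For $k\ge k_0$ we have $p\le1/2$ and $S\ge s^{1/4}$. Therefore

$$2np\ge\log\{3S/(4\eta)\}\ge\tfrac18\log(s/\eta),$$

which gives $n\ge ck^{2\gamma}(\log k)^2\log(s/\eta)$.

*The noise term.* We use a standard testing bound. Suppose that $P_0,\ldots,P_{S'}$ have distinct index sets $J_0,\ldots,J_{S'}$, and that $\mathrm{KL}(P_i\|P_0)\le\mathcal K$ for all $i$. If a selector has error probability at most $\eta$ under each law, then $P_0^n(\hat J=J_i)\le\eta/S'$ for some $i\ge1$, whereas $P_i^n(\hat J=J_i)\ge3/4$. The data processing inequality gives

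$$n\mathcal K\ge\tfrac34\log(S'/\eta)-\log2\ge\tfrac14\log(S'/\eta). \tag{A.7}$$

For $\sigma>0$, take Gaussian $X$ with $\pi_j=j^{-a}$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$. Compare $\beta=0$ with $\beta=\delta\psi_j$ for $k/2<j\le k$. We may take $\mathcal K=2^a\delta^2k^{-a}/\sigma^2$, so (A.7) gives $n\ge c\sigma^2\delta^{-2}k^a\log(k/\eta)$. Together with the ranking term, this proves the theorem. □

### A.5. Proof of Theorem 3

We use the following result of Koltchinskii and Lounici [6]. Let $\hat\Sigma$ be the empirical second moment operator of $N$ independent centered Gaussian vectors with covariance $\Sigma$ in a separable Hilbert space. For $x\ge1$, with probability at least $1-e^{-x}$,

$$\|\hat\Sigma-\Sigma\|\le C'\big(\sqrt{\|\Sigma\|y}+y\big),\qquad y=(\operatorname{tr}\Sigma+x\|\Sigma\|)/N, \tag{A.8}$$

where $C'$ is absolute. The next lemma reduces accuracy to one bound of this form.

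**Lemma 4.** *Assume (H2) and (H3), and let $j\le k$ with $k\ge2$. There are a constant $\theta_0>0$, depending only on $A$, and a bounded linear map $L:L_2\to L_2\oplus\mathbb R$ with*

$$\|LKL^*\|\le Ck^\gamma,\qquad\operatorname{tr}(LKL^*)\le Ck^\gamma\log k,$$

*such that the following holds. If $\hat K$ is nonnegative and trace class, and $\|L(\hat K-K)L^*\|\le\theta_0$, then $|\hat\pi_j-\pi_j|\le\pi_j/8$ and $\hat\psi_j$ is accurate.*

**Proof.** Put $G=2^bA^2k^\gamma$, so that $G\ge k$, and let $g=\pi_j/(2G)$. By (H2) and Lemma 2, $\pi_{l+1}\le e^{-1/G}\pi_l$ for $l\le k$. Hence, for $l\le k+1$,

$$|\pi_l-\pi_j|\ge\pi_j(1-e^{-|l-j|/G})\ge g|l-j| .$$

In particular $g\le g_j$, and we define $T$ with this $g$. The operator $T^{-1/2}KT^{-1/2}$ has norm at most $3G$ and trace at most $r_j+2G$.

Let $f=\sum_{l\ne j}\beta_l\psi_l/(\pi_j-\pi_l)$. Then $\|f\|\le2A\delta/g$, and

$$\langle Kf,f\rangle\le\sum_{l\ne j}\beta_l^2(\pi_j/t_l^2+1/t_l)\le9A^2\delta^2G/g .$$

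So the map $Lx=(T^{-1/2}x,\ \sqrt g\,\delta^{-1}\langle f,x\rangle)$ satisfies the stated norm and trace bounds.

Suppose that $\|L\Delta L^*\|\le\theta_0\le1/8$. Then $\theta\le\theta_0$ and $\|T^{-1/2}\Delta f\|\le\theta_0\delta/\sqrt g$. Lemma 1 gives the eigenvalue bound and $\|T^{1/2}\hat\psi_j\|\le2\sqrt g$. Finally,

$$\langle\beta,v\rangle=\langle f,(\pi_j-K)\hat\psi_j\rangle=(\pi_j-\hat\pi_j)\langle f,v\rangle+\langle\Delta f,\hat\psi_j\rangle .$$

Its absolute value is at most $(4A\theta_0^2+2\theta_0)\delta$. For small $\theta_0$, (A.1) applies. □

**Proof of Theorem 3.** For Gaussian $X$, the operator $n\hat K/(n-1)$ is distributed as the empirical second moment of $n-1$ centered Gaussian curves. Apply Lemma 4 to it, and use (A.8) with $x=\log(2k/\eta)$. If $n\ge Ck^{2\gamma}\log(k/\eta)$, then with probability at least $1-\eta/2$ all of $\hat\psi_1,\ldots,\hat\psi_k$ are accurate and $\hat\pi_k\ge ck^{-a}$.

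Given the curves, the variables (A.4) are normal. On the event just described, and for $\sigma>0$, one of them reaches $\delta/4$ in absolute value with probability at most $2k\exp(-cn\delta^2k^{-a}/\sigma^2)$. For $\sigma=0$ they vanish. This proves the upper bound.

The noise term in Section A.4 was obtained from Gaussian laws. For the ranking term, take the same groups and the same $\beta$ as there, with $\varepsilon\sim\mathcal N(0,\sigma^2)$. Let $X\sim\mathcal N(0,D)$ under $P_0$. Obtain $P_i$ by exchanging the variances of the last two basis vectors in group $i$. The index sets are distinct, and

$$\mathrm{KL}(P_i\|P_0)=(q+q^{-1}-2)/2\le k^{-2\gamma}.$$

Now (A.7) gives $n\ge ck^{2\gamma}\log(s/\eta)$. □

### A.6. Proof of Theorem 4

Let $C_1$ be a large constant. If $n<C_1k^{2\gamma}\log k$ and $k_0$ is large enough, Theorem 2 shows that every selector has worst-case error above $1/4$. So assume $n\ge C_1k^{2\gamma}\log k$.

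Take $D$ and $q$ from Section A.4. Put $S=\min(s,\lfloor k/8\rfloor)$ and $J=\{k_1+3i:1\le i\le S\}$. Let $\beta=\delta\sum_{j\in J}e_j$ and $\varepsilon=0$. For $j\in J$ put

$$y_j=\{(q^{3/2}-1)d_{j+1}\}^{1/2}e_{j+1},$$

and let $U_j$ be uniform on $\pm\{n(n-2)/(n-1)\}^{1/2}y_j$. For a small constant $c_1$, let $X$ have the law

$$z^{-1}\Big\{\mathcal N(0,D)+p\sum_{j\in J}U_j\Big\},\qquad p=c_1\min\Big(\frac{k^{2\gamma}}{n^2},\frac1{Sn}\Big),\quad z=1+Sp .$$

The covariance is diagonal in $(e_j)$. Before division by $z$, each $d_{j+1}$ with $j\in J$ is multiplied by a factor between $1$ and $1+np(q^{3/2}-1)\le q^{1/2}$. So the order of the eigenvalues is unchanged and the spectrum is admissible. Each kurtosis is at most

$$z\{3+pn^2(q^{3/2}-1)^2\}\le(1+c_1)(3+Cc_1)\le\kappa .$$

Thus the law belongs to $\mathcal P$ and has index set $J$.

The probability that exactly one curve comes from the laws $U_j$ is

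$$nSp\,z^{-n}\ge c\min(1,sk^{2\gamma}/n).$$

Condition on this event and on the type $j$ of that curve. Separating it from the $n-1$ Gaussian curves gives

$$\frac n{n-2}\hat K=W+(\pm y_j-\xi)\otimes(\pm y_j-\xi).$$

Here $W$ is distributed as the empirical second moment of $n-2$ curves from $\mathcal N(0,D)$, and $\xi\sim\mathcal N(0,D/\{n(n-2)\})$.

We compare this operator with $K^\dagger=D+y_j\otimes y_j$. The spectrum of $K^\dagger$ is admissible, its $j$th eigenfunction is $e_{j+1}$, and its $(j+1)$th is $e_j$. In this basis $\beta$ has coefficient $0$ at index $j$ and $\delta$ at index $j+1$.

Let $L$ be the map of Lemma 4 for $(K^\dagger,\beta)$ and either of these two indices. Since $D\le K^\dagger$, (A.8) gives $\|L(W-D)L^*\|\le\theta_0/2$ with probability at least $7/8$. Also

$$\|Ly_j\|^2\le Ck^\gamma,\qquad E\|L\xi\|^2\le Cn^{-2}k^\gamma\log k .$$

Hence $2\|Ly_j\|\|L\xi\|+\|L\xi\|^2\le\theta_0/2$ with probability at least $7/8$.

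With conditional probability at least $1/2$, Lemma 4 therefore applies to $n\hat K/(n-2)$ at both indices. Since $\varepsilon=0$, it yields

$$|\hat\beta_j^0|\le\delta/4,\qquad|\hat\beta_{j+1}^0|\ge3\delta/4,\qquad\hat\pi_j/\hat\pi_{j+1}\le\tfrac97q^{1/2}<3 .$$

A monotone selector must then omit $j\in J$ or include $j+1\notin J$. □

### A.7. Proof of Theorem 5

Take $j=k$ and $g=g_k$. By (A.2), $E\theta^2\le4\kappa r_k^2/n$. Lemma 1 then shows that $\hat\psi_k$ is uniformly consistent whenever $r_k=o(\sqrt n)$ uniformly over the class. In case (i), Lemma 2 gives $r_k\le Ck^\gamma\log k$. In case (ii),

$$r_k\le k/(1-\rho)+\rho/(1-\rho)^2 .$$

This proves sufficiency.

For necessity in (i), use (A.6) with $S=1$ and with $k+1$ in place of $k$, so that $R\ge ck^\gamma\log k$. For (ii), use (A.6) with $q=\rho^{-2}$, $d_j=q^{-j}$ and the single group $\{1,\ldots,k+1\}$. Lemma 3 then gives $R\ge k-1$ and shows that both spectra satisfy $\pi_{j+1}\le\rho\pi_j$. The verification of (H1) is unchanged.

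In both cases $e_k$ is the $k$th eigenfunction under $P_0$ and the $(k-1)$th under $P_1$. The $k$th eigenfunctions of the two laws are therefore orthogonal.

Let $\mathcal E$ be the event that $\tilde\psi$ is within $1/2$, up to sign, of the $k$th eigenfunction of $P_1$. Uniform consistency requires $P_1^n(\mathcal E)\to1$ and $P_0^n(\mathcal E)\to0$. Since $P_0^n(\mathcal E)\ge(1-p)^nP_1^n(\mathcal E)$ and $p\to0$, this forces $np\to\infty$. Equivalently, $R=o(\sqrt n)$. □
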